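# Exact asymptotic minimax regret for online learning with feedback graphs against adaptive adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the $K$-armed bandit problem with rewards in $[0,1]$, an adaptive adversary, and a fixed feedback graph containing all self-loops. For every such graph, we prove that the minimax pseudo-regret divided by $\sqrt T$ converges as $T\to\infty$, and we identify the limit by a variational formula. The worst-case Bayesian regret of the Thompson Sampling algorithm TS-N, run with the true prior, has the same limit. For standard bandit feedback we solve the formula in closed form. For each fixed $K\ge2$, the minimax pseudo-regret is $(\lambda_K/2+o(1))\sqrt T$, where $\lambda_K$ is the largest zero of the $K$-th probabilists' Hermite polynomial, and an explicit algorithm attains it. We also obtain the sharp constant for disjoint unions of cliques as the cliques grow. Our lower bounds use the adaptivity of the adversary and are not claimed for oblivious or stochastic rewards.

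## 1 INTRODUCTION

In the multi-armed bandit problem, a learner pulls one of $K$ arms in each of $T$ rounds and sees only the reward of that arm. Its pseudo-regret (from now on, regret) compares its expected total reward with that of the best fixed arm. The minimax regret has order $\sqrt{KT}$ (Auer et al., 2002; Audibert and Bubeck, 2009), but these results leave the leading constant open.

A feedback graph adds side observations: pulling an arm also reveals the rewards of its neighbors. Regret bounds for this model replace $K$ by graph quantities such as the independence number or the size of a clique covering. On a general graph, they leave a gap that grows logarithmically with $K$.

Thompson Sampling needs no tuning to use side observations. For stochastic rewards, Hu et al. (2019) bounded the regret of its graph version, TS-N, by charging each clique of a covering an amount logarithmic in its size. In their experiments, TS-N also did better than the algorithms based on confidence bounds or elimination. This raises two questions. How much does a given graph, or a given clique, really cost? And can any algorithm use the graph better than TS-N does?

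We answer the worst-case versions of these questions. Throughout, the adversary is adaptive, and the graph is fixed, possibly directed, and contains all self-loops. Our contributions are as follows.

1. On every such graph $G$, the minimax regret is $(c(G)+o(1))\sqrt T$ as $T\to\infty$, with $c(G)$ given by a variational formula. The worst-case Bayesian regret of TS-N has the same constant (Theorem 1).

2. For every partition $\mathcal C$ of the arms into cliques, we prove $c(G)\le\sqrt{\frac12\sum_{C\in\mathcal C}\ln|C|}+\sqrt{2|\mathcal C|}$. On disjoint cliques, this is tight up to a factor tending to 1 as the smallest clique grows (Theorem 2).

3. For standard bandit feedback, we prove $c(G)=\lambda_K/2$ for every $K\ge2$ (Theorem 3). The constant is $1/2$ for two arms and $\sqrt3/2$ for three. A new algorithm, Root-FTRL, attains it up to an additive $O(K\ln(eT))$ (Theorem 4).

Section 2 defines the problem and Section 3 reviews related work. Section 4 analyzes TS-N on general graphs, and Section 5 treats standard bandit feedback. Section 6 lists numerical values and Section 7 concludes. Proofs omitted from the main text are in Appendix A.

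## 2 ADVERSARIAL MULTI-ARMED BANDITS WITH FEEDBACK GRAPHS

Let $\mathcal N=\{1,\dots,K\}$ with $K\ge2$. The graph $G$ assigns to each arm $a$ a set $\mathcal N_a\ni a$ of arms that are observed when $a$ is pulled. The learner knows $G$ and $T$.

In round $t$, the adversary chooses $X_t\in[0,1]^K$, using private randomness and the earlier pulls $I_1,\dots,I_{t-1}$. At the same time the learner pulls $I_t$. It then sees $X_t(i)$ for all $i\in\mathcal N_{I_t}$. The minimax regret is
$$\mathcal R_T=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \max_{i\in\mathcal N}\ \mathbb E\sum_{t=1}^T\big(X_t(i)-X_t(I_t)\big).$$

Let $\mathcal P$ be the simplex of distributions on $\mathcal N$, and let $\mathcal P_S$ be the open face of distributions with support exactly $S$. An *environment* with prior $p\in\mathcal P$ is a joint distribution of an adversary and a comparator arm $A\sim p$, both drawn before the game. The Bayesian regret in this environment is $\mathbb E\sum_t(X_t(A)-X_t(I_t))$.

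Let $\mathcal R_T(p)$ be the supremum, over environments with prior $p$, of the smallest Bayesian regret of any learner. This function is nonnegative. It is concave because environments can be mixed. Moreover,
$$\mathcal R_T=\sup_{p\in\mathcal P}\mathcal R_T(p).\tag{1}$$
The inequality $\ge$ is immediate. For $\le$, apply von Neumann's minimax theorem to the finite game with rewards in $\{0,1\}$. A learner for that game handles rewards in $[0,1]$ by rounding each observation to a Bernoulli variable with the same mean.

## 3 RELATED WORK

Feedback graphs were introduced by Mannor and Shamir (2011). With self-loops and long horizons, the minimax regret is $\sqrt{\alpha T}$ up to logarithmic factors, where $\alpha$ is the independence number (Alon et al., 2015). Eldowa et al. (2023) proved the bound $O(\sqrt{\alpha T(1+\ln(K/\alpha))})$ for undirected graphs. Chen et al. (2024) proved $O(\sqrt{T\sum_C\ln(1+|C|)})$ for clique coverings and matched its order on disjoint cliques. Kocák and Carpentier (2023) covered all horizons up to logarithmic factors. The lower bounds in these works hold for oblivious adversaries, while ours need adaptive ones.

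For stochastic rewards, Caron et al. (2012), Hu et al. (2019) and Lykouris et al. (2020) gave problem-dependent bounds. Liu et al. (2018a,b) bounded the Bayesian regret of TS-N by $\sqrt{\frac12|\mathcal C|T\ln K}$ and, on undirected graphs, by $\sqrt{\frac12\alpha T\ln K}$. They used the information ratio of Russo and Van Roy (2016), which Bubeck et al. (2015) carried to adversarial problems by minimax duality. By this route, Lattimore and Szepesvári (2019) obtained $\sqrt{2KT}$ for standard bandits, and Lemma 1 below is essentially their argument. Zimmert and Lattimore (2019) gave an efficient algorithm with the same leading term, and we borrow their shifted estimator. Lattimore and György (2021) related general information ratios to mirror descent.

Exact constants have been found under full information for two, three and four experts (Cover, 1965; Gravin et al., 2016; Abbasi-Yadkori et al., 2017; Bayraktar et al., 2020). Drenska and Kohn (2020) described the limit by a partial differential equation. Gravin et al. (2016) showed that probability matching is optimal under full information, using adversaries that make the learner indifferent between experts. Our lower bound extends that idea by charging each arm for the information it reveals. Bayraktar et al. (2023) derived bounds under partial feedback from an equation on a space of measures. We are not aware of an earlier determination of the constant for adversarial bandits with any fixed $K\ge2$.

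Several tools come from elsewhere. Viewing $A$ as a hidden state gives a repeated game with incomplete information, and $\sqrt T$ limits in such games go back to Mertens and Zamir (1976). We pass to the limit in the style of Barles and Souganidis (1991) and smooth in the style of Krylov (2000). The polynomial in Section 5 is the matching polynomial of a complete graph, whose real-rootedness is due to Heilmann and Lieb (1972).

## 4 TS-N

### 4.1 ALGORITHM

Let $\mathcal F_t$ be the history of pulls and observations through round $t$. TS-N pulls each arm with the posterior probability that it is the comparator. If the rewards are Bernoulli with independent uniform means and $A$ is the best arm, this is the algorithm analyzed by Hu et al. (2019).

**Algorithm 1** TS-N (Liu et al., 2018a)

For $t=1,\dots,T$:
1. Set $p_t(i)=\mathbb P(A=i\mid\mathcal F_{t-1})$ for all $i\in\mathcal N$.
2. Pull $I_t\sim p_t$ and observe $X_t(i)$ for all $i\in\mathcal N_{I_t}$.

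Let $\mathcal B_T(p)$ be the supremum of the Bayesian regret of TS-N over environments with prior $p$, and let $\mathcal B_T=\sup_p\mathcal B_T(p)$. By definition, $\mathcal R_T(p)\le\mathcal B_T(p)$.

### 4.2 REGRET ANALYSIS

An *experiment on* $S\subseteq\mathcal N$ consists of a random sign vector $\xi\in\{-1,1\}^S$ and a vector $D=D(\xi)\in\mathbb R^S$ with $\mathbb ED=0$ and $\sum_iD_i=0$. Here $\xi$ represents one round of rewards, and $D$ represents the change in the posterior if all of $\xi$ were seen. Pulling $a$ produces only the change
$$D^a=\mathbb E\big[D\mid \xi_i,\ i\in\mathcal N_a\cap S\big].$$
For a function $v$ that is twice differentiable along $\mathcal P_S$ at $p$, define the gain $g$ and the information $J$ of the experiment by
$$g=\frac12\sum_{i\in S}\mathbb E[\xi_iD_i],\qquad J_a(v,p)=-\mathbb E\big[(D^a)^\top\nabla^2v(p)D^a\big],\qquad J(v,p)=\sum_{a\in S}p_aJ_a(v,p).$$

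We use Alexandrov's theorem in the following form (Evans and Gariepy, 1992, Chapter 6). A concave function on an open convex set has a second-order Taylor expansion almost everywhere. Its distributional Hessian equals the Hessian in that expansion plus a negative semidefinite singular measure.

A *certificate* for $G$ is a bounded concave function $v:\mathcal P\to[0,\infty)$ with the following property. For every $S$ with $|S|\ge2$, at almost every $p\in\mathcal P_S$, every experiment on $S$ satisfies
$$g^2\le v(p)\,J(v,p).\tag{2}$$

**Theorem 1.** *Every feedback graph $G$ with all self-loops has a pointwise smallest certificate $v_G$. For every $p\in\mathcal P$,*
$$\lim_{T\to\infty}\frac{\mathcal R_T(p)}{\sqrt T}=\lim_{T\to\infty}\frac{\mathcal B_T(p)}{\sqrt T}=v_G(p).$$
*Moreover,*
$$\lim_{T\to\infty}\frac{\mathcal R_T}{\sqrt T}=\lim_{T\to\infty}\frac{\mathcal B_T}{\sqrt T}=c(G):=\sup_{p\in\mathcal P}v_G(p).$$

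We make three remarks. First, (2) bounds an information ratio by the value of the potential itself, where the usual analysis bounds it by a constant. With this change the method is asymptotically exact.

Second, the theorem says that no learner improves on the worst-case Bayesian regret of TS-N to leading order. It does not give a frequentist guarantee for TS-N with a fixed prior.

Third, for two arms with full information, (2) reads $-vv''\ge1$. The function $\varphi\circ\Phi^{-1}$, built from the standard normal density and distribution function, satisfies this with equality. Its maximum is Cover's constant $1/\sqrt{2\pi}$.

Theorem 1 also turns an environment that is hard for TS-N into an asymptotic lower bound for all learners. We use this to price cliques, meaning sets of arms that all observe one another. Let $\mu_n$ be the expected maximum of $n$ independent standard normal variables.

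**Theorem 2.** *For every partition $\mathcal C$ of the arms into cliques and every $T$,*
$$\mathcal R_T\le\mathcal B_T\le\sqrt{\frac T2\sum_{C\in\mathcal C}\ln|C|}+\sqrt{2|\mathcal C|T}.$$
*If there are no edges between different cliques, then $c(G)\ge\frac12\sqrt{\sum_{C\in\mathcal C}\mu_{|C|}^2}$.*

Since $\mu_n\sim\sqrt{2\ln n}$, disjoint cliques have $c(G)^2=(\frac12+o(1))\sum_C\ln|C|$ as the smallest clique grows. This holds uniformly in the number of cliques.

**Notation and definitions:** Write $\mathbb E_{t-1}$ for expectation given $\mathcal F_{t-1}$. For a set $E$ of arms with $p_t(E)>0$, let
$$\delta_t(E,a)=\mathbb E_{t-1}[X_t(a)\mid A\in E]-\mathbb E_{t-1}X_t(a),\qquad h_t(E)^2=\mathbb E_{t-1}\Big(\sqrt{p_{t+1}(E)/p_t(E)}-1\Big)^2.$$
Both are zero if $p_t(E)=0$, and we write $i$ for $\{i\}$. Given $\mathcal F_{t-1}$, the pull of TS-N is independent of $(A,X_t)$. Its conditional regret in round $t$ is therefore
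$$\rho_t=\sum_ip_t(i)\,\delta_t(i,i).$$

**Lemma 1.** *Under TS-N, $\sum_ap_t(a)\delta_t(E,a)^2\le h_t(E)^2$. If $\tau$ is a random time with $\{\tau\le t\}\in\mathcal F_{t-1}$ for all $t$, then*
$$\mathbb E\sum_{t=\tau}^T\sqrt{p_t(E)}\,h_t(E)\le\sqrt{2T}\;\mathbb E\Big[\sqrt{p_\tau(E)}\,\mathbb 1\{\tau\le T\}\Big].$$

In particular, $\rho_t\le\sum_i\sqrt{p_t(i)}\,h_t(i)$, and so $\mathcal B_T\le\sqrt{2KT}$. It follows that
$$\underline v(p):=\liminf_{T\to\infty}\mathcal R_T(p)/\sqrt T$$
is bounded, nonnegative and concave.

The next lemma is the lower bound. Its adversary lowers the mean reward of each arm by the value of the information that the arm reveals. The learner then gains nothing, to leading order, by departing from Thompson Sampling.

**Lemma 2.** *Let $|S|\ge2$ and $p_0\in\mathcal P_S$. Let $\phi$ be twice continuously differentiable on a neighborhood of $p_0$ in $\mathcal P_S$, with $\phi\le\underline v$ there and $\phi(p_0)=\underline v(p_0)$. Then every experiment on $S$ satisfies $g^2\le\phi(p_0)J(\phi,p_0)$.*

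The upper bound uses a smoothed certificate as a potential and handles arms of small posterior probability by Lemma 1.

**Lemma 3.** *For every certificate $v$, we have $\mathcal B_T(p)\le(v(p)+o(1))\sqrt T$, uniformly in $p\in\mathcal P$.*

*Proof of Theorem 1.* Consider a point $p_0\in\mathcal P_S$ at which $\underline v$ has a second-order expansion along $\mathcal P_S$. Apply Lemma 2 to that expansion minus $\eta\|p-p_0\|^2$, and let $\eta\downarrow0$. This proves (2) at $p_0$, so $\underline v$ is a certificate.

For any certificate $v$, Lemma 3 gives
$$\underline v(p)=\liminf_T\frac{\mathcal R_T(p)}{\sqrt T}\le\limsup_T\frac{\mathcal B_T(p)}{\sqrt T}\le v(p).$$
Hence $\underline v$ is the smallest certificate. Taking $v=\underline v$ shows that both pointwise limits exist and equal $\underline v(p)$. The last statement follows from (1) and the uniformity in Lemma 3. $\square$

## 5 ROOT-FTRL

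In this section $\mathcal N_a=\{a\}$ for every arm, which is standard bandit feedback.

### 5.1 ALGORITHM

For $\sigma>0$ and $S\subseteq\mathcal N$, define the polynomial
$$M_S(z;x)=\exp\Big(-\frac\sigma2\,\partial_z^2\Big)\prod_{i\in S}(z-x_i).$$
The exponential series terminates. Lemma 4 shows that the roots in $z$ are real, and we write $F_S(x)$ for the largest. We abbreviate $S\setminus\{j\}$ as $S-j$.

Let $F^{(n)}$ denote $F_{\mathcal N}$ with $\sigma=n/4$, and let $F=F^{(1)}$. At $x=0$, we have $M_{\mathcal N}(z;0)=\sigma^{K/2}He_K(z/\sqrt\sigma)$, where $He_K$ is the probabilists' Hermite polynomial. If $\lambda_K$ is its largest zero, then
$$F^{(n)}(0)=\tfrac12\lambda_K\sqrt n.$$

Root-FTRL keeps estimates $x$ of the cumulative rewards, centered at $1/2$, and samples from the gradient of the largest root. Arms with very little influence on that root are credited with the maximal reward.

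**Algorithm 2** Root-FTRL

Set $x=0$. For $t=1,\dots,T$:
1. Set $n=T-t+1$ and $\sigma=n/4$.
2. Set $L=\{j:F_{\mathcal N}(x)-F_{\mathcal N-j}(x)<3\}$ and $y=x+\frac12\mathbf 1_L$.
3. Set $p=\nabla F^{(n)}(y)$, pull $I_t\sim p$, and observe $X_t(I_t)$.
4. Set $x=y$. If $I_t\notin L$, add $(X_t(I_t)-\frac12)/p_{I_t}$ to $x_{I_t}$.

The probability $p_j$ is proportional to $M_{\mathcal N-j}(F^{(n)}(y);y)$. Each round therefore needs only the largest roots of $K+2$ real-rooted polynomials of degree at most $K$.

### 5.2 REGRET ANALYSIS

Define
$$v^*(p)=\inf_{x\in\mathbb R^K}\big\{F(x)-\langle p,x\rangle\big\}.$$

**Theorem 3.** *For standard bandit feedback and every $K\ge2$, we have $v_G=v^*$. In particular, against adaptive adversaries,*
$$\lim_{T\to\infty}\frac{\mathcal R_T}{\sqrt T}=\lim_{T\to\infty}\frac{\mathcal B_T}{\sqrt T}=\frac{\lambda_K}2.$$

**Theorem 4.** *For every $K\ge2$, every $T\ge1$ and every adaptive adversary, the regret of Root-FTRL is at most*
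$$\frac{\lambda_K}2\sqrt{T+1}+52K(1+\ln T).$$

These results also give the exact tradeoff between comparators. Regret at most $r_i\sqrt T+o(\sqrt T)$ against each arm $i$ is achievable if and only if $F(-r)\le0$. For necessity, Theorem 3 forces $\langle p,r\rangle\ge v^*(p)$ for all $p$, and we take $p=\nabla F(-r)$. For sufficiency, the proof of Theorem 4 applies with the initial value $x=-r\sqrt{T+1}$. With two arms, the condition is $r_1,r_2>0$ and $r_1r_2\ge1/4$.

Both theorems rest on the following lemma. Its last part follows from the fact that $M_S$ is affine in each $x_j$ and solves a backward heat equation.

**Lemma 4.** *Let $\sigma>0$ and let $S$ be nonempty.*

*(i) The roots of $M_S$ are real and simple, and $F_S(x)\ge\max_{i\in S}x_i$. If $|S|\ge2$ and $j\in S$, then $F_S>F_{S-j}$, and $F_S\to F_{S-j}$ as $x_j\to-\infty$.*

*(ii) $F_S$ is smooth, $F_S(x+c\mathbf 1)=F_S(x)+c$, and $\nabla F_S(x)\in\mathcal P_S$.*

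*(iii) On $\mathbb R^S$, the Hessian $H=\nabla^2F_S(x)$ is positive semidefinite with kernel $\mathbb R\mathbf 1$.*

*(iv) With $p=\nabla F_S(x)$,*
$$F_S(x)-\langle p,x\rangle=\sigma\sum_{j\in S}\frac{H_{jj}}{p_j}.$$

*Proof of Theorem 3.* Take $\sigma=1/4$. The function $v^*$ is concave and upper semicontinuous, being an infimum of affine functions. It is nonnegative by Lemma 4(i), and it is at most $F(0)=\lambda_K/2$. Equality holds at $\nabla F(0)$.

By Lemma 4(i), on $\mathcal P_S$ we may replace $F$ by $F_S$ in the definition of $v^*$. In particular, $v^*$ vanishes at the vertices of $\mathcal P$.

Let $|S|\ge2$ and $p\in\mathcal P_S$. Since $F_S\ge\max_{i\in S}x_i$, the infimum is attained at some $x$ with $\nabla F_S(x)=p$. By Lemma 4(iii) and the inverse function theorem, $v^*$ is smooth on $\mathcal P_S$, and $-\nabla^2v^*(p)$ is the inverse of $H$ on vectors with zero sum. Lemma 4(iv) gives
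$$\Sigma:=\sum_{j\in S}\frac{H_{jj}}{p_j}=4v^*(p).$$

*Upper bound.* Every vector $d$ with zero sum satisfies $d_j^2\le H_{jj}\cdot(-d^\top\nabla^2v^*(p)d)$, by Cauchy–Schwarz. So for any experiment on $S$,
$$g=\frac12\sum_j\mathbb E[\xi_jD^j_j]\le\frac12\sum_j\sqrt{H_{jj}\,J_j(v^*,p)}\le\frac12\sqrt{\Sigma\,J(v^*,p)}.$$
The same bound holds for $-g$, so $g^2\le v^*(p)J(v^*,p)$. Thus $v^*$ is a certificate, and $v_G\le v^*$.

*Lower bound.* Let $\xi$ be uniform on $\{-1,1\}^S$ and let $D=\sum_j\xi_jHe_j/p_j$, where $e_j$ is the $j$-th unit vector. Then $D^j=\xi_jHe_j/p_j$, so $g=\Sigma/2$ and $J(v^*,p)=\Sigma$. This experiment has
$$g^2=v^*(p)J(v^*,p)>0.\tag{3}$$

A finite concave function on a simplex is lower semicontinuous (Rockafellar, 1970, Theorem 10.2). Hence $v^*-v_G$ attains its maximum $\kappa$ at a point $p_0$ of some face $\mathcal P_S$.

Suppose $\kappa>0$. Then $|S|\ge2$, and $\phi=v^*-\kappa$ satisfies the hypotheses of Lemma 2 at $p_0$. That lemma gives $g^2\le(v^*(p_0)-\kappa)J(v^*,p_0)$, contradicting (3). Therefore $v_G=v^*$, and Theorem 1 finishes the proof. $\square$

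## 6 NUMERICAL VALUES

The table compares the constant of Theorem 3 with the constant $\sqrt{2K}$ of Lattimore and Szepesvári (2019) and Zimmert and Lattimore (2019). The entries come from the zeros of Hermite polynomials, not from simulation.

| $K$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| $\lambda_K/2$ | 0.500 | 0.866 | 1.167 | 1.428 | 2.430 |
| $\sqrt{2K}$ | 2.000 | 2.449 | 2.828 | 3.162 | 4.472 |

Classical estimates for these zeros (Szegő, 1975, Chapter 6) give $\lambda_K/2<\sqrt K$ and $\lambda_K/2=\sqrt K-\Theta(K^{-1/6})$.

## 7 CONCLUSION AND OPEN PROBLEMS

Against adaptive adversaries, every feedback graph with self-loops has an exact asymptotic minimax constant, and it equals the worst-case Bayesian constant of TS-N. For standard bandits, it is half the largest zero of a Hermite polynomial.

On general graphs, our formula is infinite-dimensional, and we give neither a rate of convergence nor an efficient optimal algorithm. It would be interesting to know whether other graphs have optimal potentials that are roots of graph polynomials. We also leave open the exact constants for oblivious and stochastic rewards, and whether $\mathcal R_T\le\lambda_K\sqrt T/2$ holds for standard bandits at every horizon.

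## A Proofs omitted from the main text

### A.1 Proof of Lemma 1

Condition on $\mathcal F_{t-1}$. By Bayes' rule, $p_{t+1}(E)/p_t(E)$ is the density of the law of the round's feedback given $A\in E$, relative to its unconditional law. So $h_t(E)$ is the Hellinger distance between these two laws.

The pull has distribution $p_t$ under both laws. Hence $h_t(E)^2$ is the $p_t$-average over $a$ of the squared Hellinger distances between the two laws of $(X_t(i))_{i\in\mathcal N_a}$. Each such distance is at least the total variation distance. That in turn is at least $|\delta_t(E,a)|$, because $a\in\mathcal N_a$. This proves the first claim.

Next, $\mathbb E_{t-1}\sqrt{p_{t+1}(E)}=\sqrt{p_t(E)}\,(1-h_t(E)^2/2)$. Conditionally on the history before round $\tau$, it follows that
$$\mathbb E\sum_{t=\tau}^T\sqrt{p_t(E)}\,h_t(E)^2\le2\sqrt{p_\tau(E)},\qquad\mathbb E\sum_{t=\tau}^T\sqrt{p_t(E)}\le T\sqrt{p_\tau(E)}.$$
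Cauchy–Schwarz gives the second claim. $\square$

### A.2 Proof of Lemma 2

It suffices to prove $g-\frac12J(\phi,p_0)\le\frac12\phi(p_0)$ for every experiment. Applying this to all real multiples of $D$ then gives the lemma. Suppose that some experiment violates this inequality.

**Step 1: localization.** Subtract a small multiple of $\|p-p_0\|^2$ from $\phi$. We may then assume that there are $\eta>0$ and a closed ball $U\subset\mathcal P_S$ centered at $p_0$ such that $\phi<\underline v$ on $U\setminus\{p_0\}$ and
$$g-\tfrac12J(\phi,p)\ge\tfrac12\phi(p)+3\eta\qquad\text{for all }p\in U.\tag{4}$$

The functions $\mathcal R_n(\cdot)/\sqrt n$ are concave and uniformly bounded, so they have a common Lipschitz constant on $U$. Put
$$b_n=\min_{p\in U}\big(\mathcal R_n(p)/\sqrt n-\phi(p)\big).$$
By compactness, $\liminf_nb_n=0$. Let $U'$ be the concentric ball of half the radius. Compactness also gives $\eta'\in(0,\eta]$ such that, for all large $n$, we have $\mathcal R_n/\sqrt n-\phi>\eta'$ on $U\setminus U'$.

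We will show that for all $n$ beyond some $n_0$,
$$b_{n+1}\le\eta'\quad\Longrightarrow\quad b_n\le b_{n+1}-\eta/n.\tag{5}$$
There are arbitrarily large $N$ with $b_N\le\eta'$. Iterating (5) backward gives $b_{n_0}\le\eta'-\eta\sum_{n=n_0}^{N-1}1/n$. This tends to $-\infty$ with $N$, which is a contradiction.

**Step 2: the environment.** Suppose $b_{n+1}\le\eta'$, and let $p\in U'$ attain this minimum. Write $J_a=J_a(\phi,p)$ and $\beta=\max_a|J_a|/\sqrt n$.

Draw $\xi$ and an independent uniform sign $\varepsilon$. Then draw $A$ with conditional law $p+\varepsilon D(\xi)/\sqrt n$, which is a distribution for large $n$. Marginally, $A\sim p$. In the first round, set
$$X_1(a)=\frac12+\Big(\frac12-\beta\Big)\varepsilon\xi_a-\frac{J_a}{2\sqrt n}\quad(a\in S),\qquad X_1(a)=0\quad(a\notin S).$$
These rewards lie in $[0,1]$ for large $n$.

After the learner pulls $a$, reveal $\varepsilon$ and $(\xi_i)_{i\in\mathcal N_a\cap S}$ to it. This determines its feedback, so it can only help the learner. The posterior is now $p+\varepsilon D^a/\sqrt n$, which lies in $U$ for large $n$.

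The adversary knows $a$ and hence this posterior. It continues with an arbitrarily nearly worst $n$-round environment for that posterior, conditioned on the comparator being $A$.

**Step 3: the regret.** All error terms below are uniform in $p\in U'$. By Taylor's theorem, the expected regret in the last $n$ rounds is at least
$$\mathbb E\,\mathcal R_n\big(p+\varepsilon D^a/\sqrt n\big)\ge\sqrt n\,(\phi(p)+b_n)-\frac{J_a}{2\sqrt n}+o(n^{-1/2}).$$
In the first round, for $a\in S$,
$$\mathbb EX_1(A)=\frac12+\frac{(1-2\beta)g-\frac12J(\phi,p)}{\sqrt n},\qquad\mathbb EX_1(a)=\frac12-\frac{J_a}{2\sqrt n}.$$
The terms in $J_a$ cancel in the total regret. Pulling $a\notin S$ is worse by $\frac12-o(1)$. By (4), for large $n$,
$$\sqrt{n+1}\,(\phi(p)+b_{n+1})=\mathcal R_{n+1}(p)\ge\sqrt n\,(\phi(p)+b_n)+\frac{\frac12\phi(p)+2\eta}{\sqrt n}.$$
Now use $\phi(p)+b_{n+1}\ge0$, $\sqrt{n+1}\le\sqrt n+1/(2\sqrt n)$ and $b_{n+1}\le\eta$. This gives (5). $\square$

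### A.3 Proof of Lemma 3

Fix $\gamma\in(0,1/4]$ and an environment with prior $p$. Constants in $O(\cdot)$ depend only on $K$ and $\sup v$.

Write $p|_S$ for $p$ with its coordinates outside $S$ set to zero. Extend functions on the simplex by $f(y)=\|y\|_1f(y/\|y\|_1)$ and $f(0)=0$. The extension of $v$ is nonnegative and superadditive, hence nondecreasing in each coordinate.

**Step 1: removing unlikely arms.** Let
$$S_t=\{i:p_s(i)\ge\gamma\text{ for all }s\le t\},\qquad m_t=p_t(S_t).$$
An arm has posterior probability below $\gamma$ when it leaves $S_t$. Hence $\mathbb P(A\notin S_T)\le K\gamma$.

Let $\tau$ be the first time that $m_t<1-\sqrt\gamma$. Then $\sqrt\gamma\,\mathbb P(\tau\le T)\le\mathbb P(A\notin S_T)$, so $\mathbb P(\tau\le T)\le K\sqrt\gamma$. By Lemma 1, the rounds from $\tau$ onward contribute $O(\sqrt{\gamma T})$ to the regret.

For $t<\tau$, write $S=S_t$, $m=m_t\ge1/2$ and $q=p_t|_S/m$. Define
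$$g_t=\sum_{i\in S}q_i\big(\mathbb E_{t-1}[X_t(i)\mid A=i]-\mathbb E_{t-1}[X_t(i)\mid A\in S]\big).$$
Then
$$\rho_t=mg_t+\sum_{i\in S}p_t(i)\delta_t(S,i)+\sum_{k\notin S}p_t(k)\delta_t(k,k).$$
We have $m\,\delta_t(S,i)=-\sum_{k\notin S}p_t(k)\delta_t(k,i)$. By the first part of Lemma 1, the last two sums total at most $3\sum_{k\notin S}\sqrt{p_t(k)}\,h_t(k)$.

Apply the second part of Lemma 1 to each $k$, starting when $k$ leaves $S_t$. The Bayesian regret is then at most
$$\mathbb E\sum_{t\le T,\ t<\tau}m_tg_t+O(\sqrt{\gamma T}).\tag{6}$$

**Step 2: smoothing.** For $|S|\ge2$, fix a smooth probability density $\varrho_S$ with compact support in $\mathcal P_S$. On the closed face, set
$$v_S(q)=\int v\big((1-\theta)q+\theta r\big)\varrho_S(r)\,dr,$$
where $\theta>0$ is small. For $|S|=1$, set $v_S=v$. Each $v_S$ is concave and has bounded derivatives of all orders.

Let $\mathcal K_S=\{q\in\mathcal P_S:q_i\ge\gamma\text{ for all }i\in S\}$. For small enough $\theta$, the following hold:

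- $v_S\ge v-\gamma$ on the closed face;
- $v_S\le v+\gamma$ on $\mathcal K_S$;
- $g^2\le(1+\gamma)\,v_S(q)J(v_S,q)$ for all $q\in\mathcal K_S$ and all experiments on $S$.

The first follows from $v_S\ge(1-\theta)v$. The second follows from continuity of $v$ on $\mathcal P_S$.

For the third, apply (2) at $y=(1-\theta)q+\theta r$, where $y_a\le(1+\theta/\gamma)q_a$. Take square roots, integrate over $r$, and use Cauchy–Schwarz. The singular part of the Hessian of $v$ is negative semidefinite, so
$$J_a(v_S,q)\ge(1-\theta)^2\int J_a(v,y)\varrho_S(r)\,dr.$$
This proves the third property with the factor $(1+\theta/\gamma)(1-\theta)^{-2}$, which is at most $1+\gamma$ for small $\theta$.

Finally, put $u_S(q)=v_S(q)+\gamma(1-\|q\|_2^2)$, and let $u_\emptyset=0$.

**Step 3: one round.** We claim that there is $n_0$, depending only on $v$, $K$ and $\gamma$, such that for $n\ge n_0$ and $t<\tau$,
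$$mg_t+\sqrt n\,\mathbb E_{t-1}u_S(p_{t+1}|_S)\le\sqrt{n+1}\,u_S(p_t|_S)+\frac{O(\sqrt\gamma)}{\sqrt n}.\tag{7}$$
The case $|S|=1$ is immediate, so assume $|S|\ge2$.

Condition on $\mathcal F_{t-1}$ and on $A\in S$. Given $(A,X_t)$, draw independent signs $(\xi_i)_{i\in S}$ with $\mathbb P(\xi_i=1)=(1-\gamma)X_t(i)+\gamma/2$. Set $D(\xi)=\mathbb P(A=\cdot\mid\xi)-q$. This is an experiment on $S$ with gain $g=(1-\gamma)g_t$.

The signs in $\mathcal N_a\cap S$ are a randomized function of the feedback from arm $a$, and the posterior given these signs is $q+D^a$. Arm $a\in S$ is pulled with probability $mq_a$. By homogeneity and Jensen's inequality,
$$mg_t+\sqrt n\,\big(\mathbb E_{t-1}u_S(p_{t+1}|_S)-u_S(p_t|_S)\big)\le mW,$$
where
$$W=\frac g{1-\gamma}-m\sqrt n\sum_{a\in S}q_a\Delta_a,\qquad\Delta_a=u_S(q)-\mathbb Eu_S(q+D^a)\ge\gamma\,\mathbb E\|D^a\|_2^2.$$

Let $s^2=\max_{a\in S}\mathbb E\|D^a\|_2^2$. The self-loops give $\mathbb E[\xi_iD_i]=\mathbb E[\xi_iD^i_i]$, so $g\le Ks/2$. Hence
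$$W\le Ks-\tfrac12\gamma^2\sqrt n\,s^2.$$
If $s\ge2K/(\gamma^2\sqrt n)$, then $W\le0$.

Otherwise, note that every value of $\xi$ has probability at least $(\gamma/2)^K$. So $\|D^a\|_2\le C/\sqrt n$ always, where $C$ denotes constants depending only on $v$, $K$ and $\gamma$. Taylor's theorem gives $\Delta_a\ge\frac12J_a(v_S,q)-Cn^{-3/2}$. By Step 2 and the inequality between arithmetic and geometric means,
$$W\le\frac g{1-\gamma}-\frac{m\sqrt n}2J(v_S,q)+\frac Cn\le\frac{(1+\gamma)\,v_S(q)}{2(1-\gamma)^2m\sqrt n}+\frac Cn.$$

Since $m\ge1-\sqrt\gamma$, in both cases $W\le(u_S(q)+O(\sqrt\gamma))/(2\sqrt n)$ for large $n$. Combining this with $\sqrt{n+1}-\sqrt n\ge\frac1{2\sqrt n}-\frac1{8n^{3/2}}$ proves (7).

**Step 4: summation.** Apply (7) in round $t$ with $n=T-t+n_0$. The set $S_t$ changes at most $K$ times. At each change, Step 2 and monotonicity of $v$ give
$$u_{S_{t+1}}(p_{t+1}|_{S_{t+1}})\le v(p_{t+1}|_{S_{t+1}})+2\gamma\le v(p_{t+1}|_{S_t})+2\gamma\le u_{S_t}(p_{t+1}|_{S_t})+3\gamma.$$
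Similarly, $u_{S_1}(p|_{S_1})\le v(p)+2\gamma$.

The potentials are nonnegative. Telescoping (7) and using (6) therefore gives
$$\mathcal B_T(p)\le\sqrt{T+n_0}\,\big(v(p)+O(\sqrt\gamma)\big).$$
Let $T\to\infty$ and then $\gamma\downarrow0$. $\square$

### A.4 Proof of Theorem 2

**Upper bound.** For a clique $C$ with $p_t(C)>0$, let $g_{t,C}$ be the quantity $g_t$ of Section A.3 with $S=C$. Then
$$\rho_t=\sum_{C\in\mathcal C}\ \sum_{i\in C}p_t(i)\delta_t(C,i)+\sum_{C\in\mathcal C}p_t(C)\,g_{t,C}.$$
By Cauchy–Schwarz and Lemma 1, the inner sum over $i\in C$ is at most $\sqrt{p_t(C)}\,h_t(C)$. These terms contribute at most $\sum_C\sqrt{2Tp_1(C)}\le\sqrt{2|\mathcal C|T}$.

Let $\iota_{t,C}$ be the mutual information between $A$ and $(X_t(i))_{i\in C}$, given the history and $A\in C$. Pinsker's inequality gives $g_{t,C}\le\sqrt{\iota_{t,C}/2}$.

Given $A\in C$, TS-N pulls an arm of $C$ with probability $p_t(C)$ and then sees all of $C$. The entropy of $A$ given $A\in C$ is initially at most $\ln|C|$. Therefore
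$$\mathbb E\sum_tp_t(C)^2\iota_{t,C}\le p_1(C)\ln|C|.$$
By Cauchy–Schwarz, the remaining terms contribute at most
$$\sum_C\sqrt{\tfrac12T\,p_1(C)\ln|C|}\le\sqrt{\tfrac12T\textstyle\sum_C\ln|C|}.$$

**Lower bound.** We may assume that some clique has at least two arms. Fix $\epsilon\in(0,1)$. Let $\pi$ be the distribution on $\mathcal C$ with $\pi_C\propto\mu_{|C|}^2$, and put $n_C=\lfloor(1-\epsilon)\pi_CT\rfloor$.

For each clique, draw vectors $Z^C_1,\dots,Z^C_{n_C}\in\{0,1\}^C$ of independent fair bits. Let $A_C$ be an arm of $C$ with the largest total. Independently choose a clique $C\sim\pi$ and set $A=A_C$.

If arms in $C$ have been pulled $k$ times so far, the current rewards on $C$ are $Z^C_{k+1}$. They are zero once $k\ge n_C$.

The feedback is independent of the chosen clique. So in every round TS-N pulls from $C$ with probability $\pi_C$, independently of the past and of the bits. Consequently,
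$$\mathbb EX_t(A)=\sum_C\pi_C\,\mathbb EX_t(A_C)=\mathbb E\sum_C\mathbb 1\{I_t\in C\}X_t(A_C).$$
Each of the first $n_C$ pulls in $C$ earns $1/2$ in expectation, because its bits have not been seen before.

Except with probability exponentially small in $T$, every clique receives at least $n_C$ pulls. By the central limit theorem and uniform integrability, the Bayesian regret of TS-N is
$$\sum_C\mathbb E\max_{i\in C}\sum_{k\le n_C}\Big(Z^C_k(i)-\frac12\Big)+o(1)=\frac12\sqrt{(1-\epsilon)T\sum_C\mu_{|C|}^2}+o(\sqrt T).$$
Apply Theorem 1 and let $\epsilon\downarrow0$. $\square$

### A.5 Proof of Lemma 4

The definition of $M_S$ gives
$$M_S=(z-x_j-\sigma\partial_z)M_{S-j},\qquad\partial_{x_j}M_S=-M_{S-j},\qquad\partial_zM_S=\sum_{j\in S}M_{S-j},\qquad\partial_\sigma M_S=-\tfrac12\partial_z^2M_S.$$

**(i)** We use induction on $|S|$, starting from $F_{\{j\}}=x_j$. Let $z_k$ be the roots of $M_{S-j}$. Then
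$$r_{S,j}:=\frac{M_S}{M_{S-j}}=z-x_j-\sigma\sum_k\frac1{z-z_k}.\tag{8}$$
The $z_k$ cut the real line into $|S|$ intervals. On each of them, (8) increases from $-\infty$ to $+\infty$. So $M_S$ has $|S|$ simple real roots, and the largest exceeds $F_{S-j}$. By induction, $F_S\ge\max_{i\in S}x_i$.

For fixed $z>F_{S-j}$, the expression (8) is positive once $x_j$ is sufficiently negative. This proves the limit.

**(ii)** Smoothness follows from simplicity of the root. The translation rule holds because $M_S$ depends only on $w=z\mathbf 1-x$. Finally, $\partial_jF_S=M_{S-j}/\partial_zM_S$ at $z=F_S$. These numbers are positive by (i) and sum to one.

**(iii)** The case $|S|=1$ is trivial. In the variables $w$, on the open region $z>F_{S-j}(x)$, we have
$$r_{S,j}=w_j-\sigma\sum_{k\in S-j}\frac1{r_k},\qquad r_k:=r_{S-j,k}>0.$$
Let primes denote derivatives in a direction $\omega$. We claim that $r_{S,j}''\le0$, with equality only if $\omega$ vanishes on $S-j$. This is trivial for singletons. In general,
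$$r_{S,j}''=\sigma\sum_{k\in S-j}\Big(\frac{r_k''}{r_k^2}-\frac{2(r_k')^2}{r_k^3}\Big),$$
which is nonpositive by induction. Equality forces $r_k''=r_k'=0$ for every $k$. By induction, $\omega$ then vanishes on $S-j-k$, and so $\omega_k=r_k'=0$. This proves the claim.

Now differentiate $r_{S,j}(F_S(x)\mathbf 1-x)=0$ twice in a direction $y$. With $\omega=\langle\nabla F_S,y\rangle\mathbf 1-y$, we obtain
$$(\partial_zr_{S,j})\;y^\top Hy=-r_{S,j}''.$$
Since $\partial_zr_{S,j}>0$, we have $y^\top Hy\ge0$. If equality holds, then $\omega$ vanishes on $S-j$ for every $j$, so $y$ is constant. Conversely, $H\mathbf 1=0$ by (ii).

**(iv)** Write $M=M_S$ and use subscripts for derivatives at $z=F_S(x)$. Since $M$ is affine in $x_j$, differentiating $M(F_S(x);x)=0$ twice in $x_j$ gives
$$M_{zz}\,p_j^2+2M_{zx_j}\,p_j+M_zH_{jj}=0.$$
Divide by $p_j$ and sum over $j$. Using $\sum_jp_j=1$ and $\sum_jM_{zx_j}=-M_{zz}$, we get
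$$\sum_j\frac{H_{jj}}{p_j}=\frac{M_{zz}}{M_z}=-\frac{2M_\sigma}{M_z}=2\,\partial_\sigma F_S.$$
Replacing $(x,\sigma)$ by $(cx,c^2\sigma)$ multiplies $F_S$ by $c$. Differentiating at $c=1$ gives $F_S-\langle p,x\rangle=2\sigma\,\partial_\sigma F_S$, which proves (iv). $\square$

### A.6 Proof of Theorem 4

Fix a round and condition on the past and on $X_t$. Let $x,y,p,L,n,\sigma$ be as in Algorithm 2, and let $x'$ be the updated vector. Write $w_j=X_t(j)-\frac12$ and $H=\nabla^2F^{(n)}(y)$.

Scaling gives $F^{(n)}(x)=\sqrt n\,F(x/\sqrt n)$. By the definition of $v^*$ and Lemma 4,
$$F^{(n)}(y)=\langle p,y\rangle+\sqrt n\,v^*(p),\qquad F^{(n+1)}(x)\ge\langle p,x\rangle+\sqrt{n+1}\,v^*(p),\qquad\sum_j\frac{H_{jj}}{p_j}=\frac{4v^*(p)}{\sqrt n}.\tag{9}$$

**Step 1: unlikely arms.** Fix an arm $j$. Let $d_k>0$ be the distances from $F^{(n)}(y)$ to the roots of $M_{\mathcal N-j}(\cdot\,;y)$, and let $d$ be the smallest of them. Differentiating the zero of (8) in $y_j$ gives
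$$\frac1{p_j}=1+\sigma\sum_k\frac1{d_k^2},\qquad H_{jj}=2\sigma p_j^3\sum_k\frac1{d_k^3}.$$
In particular, $p_j\le d^2/\sigma$.

Passing from $x$ to $y$ increases each of $F_{\mathcal N}$ and $F_{\mathcal N-j}$ by an amount in $[0,\frac12]$. So $d\le7/2$ for $j\in L$ and $d\ge5/2$ for $j\notin L$. Hence $p(L)\le49K/n$.

**Step 2: the other arms.** Let $j\notin L$. Put $\omega_k=\sigma p_j/d_k^2$, so that $\sum_k\omega_k<1$. Put
$$a=\sum_k\frac{\omega_k}{d_k}=\frac{H_{jj}}{2p_j^2}\le\frac1d.$$
Pulling $j$ adds $w_j/p_j$ to $y_j$. This changes $F^{(n)}$ by an amount $\zeta>-d$ of the same sign as $w_j$. By (8),
$$\zeta-w_j=\zeta^2\sum_k\frac{\omega_k}{d_k+\zeta}.$$

If $w_j\le0$, then $-\frac12\le w_j\le\zeta\le0$, so $\zeta-w_j\le\frac a4(1-\frac1{2d})^{-1}$.

If $w_j>0$, then $\zeta-w_j\le\zeta^2/(d+\zeta)$. This gives $\zeta\le\frac12(1-\frac1{2d})^{-1}$, so $\zeta-w_j\le a\zeta^2\le\frac a4(1-\frac1{2d})^{-2}$.

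Since $d\ge5/2$, both bounds are at most $\frac a4(1+\frac2d)$. Therefore
$$p_j(\zeta-w_j)\le\frac{H_{jj}}{8p_j}+\frac{p_j}{2d^2}\le\frac{H_{jj}}{8p_j}+\frac2n.$$

**Step 3: summation.** Average over the pull and use (9). This gives
$$\mathbb EF^{(n)}(x')\le F^{(n+1)}(x)+\langle p,w\rangle+p(L)+\frac{2K}n+\Big(\frac1{2\sqrt n}-\sqrt{n+1}+\sqrt n\Big)v^*(p).$$
Here one half of $p(L)$ comes from $\langle p,y-x\rangle$, and the other half comes from restoring the terms $p_jw_j$ with $j\in L$.

The last bracket is at most $1/(8n^{3/2})$, and $v^*\le\lambda_K/2<\sqrt K$. Thus
$$\mathbb EF^{(n)}(x')\le F^{(n+1)}(x)+\langle p,w\rangle+\frac{52K}n.$$

For every arm $i$, we have $\mathbb E[x'_i-x_i]\ge w_i$. Also $F^{(1)}(x)\ge x_i$ by Lemma 4(i). Summing over $n=T,\dots,1$ gives
$$\mathbb E\sum_{t=1}^T\big(X_t(i)-X_t(I_t)\big)\le F^{(T+1)}(0)+52K(1+\ln T)=\frac{\lambda_K}2\sqrt{T+1}+52K(1+\ln T).\qquad\square$$
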